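# Boundary Set Size and Decoder Side Information for the Robust Chinese Remainder Theorem with Non-Uniform Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust Chinese remainder theorem (CRT), different remainders may have different error bounds. Guo and Xia described the tolerable error bound vectors by a finite set of boundary vectors, and gave a decoder that takes the error bound vector as an input. This paper determines how large that set can be and how much of that input is needed. Consider $L\ge3$ moduli of size at most $B$, where $B\ge L^A$ for an absolute constant $A$. Up to a factor $2^{O(L)}$, the largest possible number of boundary vectors is $B\min\{L,\log B\}^L$, and the largest number of folding differences needed to decide tolerability is $(\log B)^{L-2}$. Most tuples of primes in $(B/2,B]$ attain these orders at suitable range lengths. For error bounds below a quarter of the smallest modulus, the number of bits that the decoder must be told about the error bound vector is $\Theta(L\min\{\log B,\ L+\log\log B\})$ in the worst case. For fixed $L$ it is $(L-2)\log\log B+O(1)$. For $B\le2^L$, explicit moduli force it to be a constant fraction of the bit length of the whole vector.

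## I. Introduction

The Chinese remainder theorem (CRT) recovers an integer from its remainders, but one slightly wrong remainder can ruin the result. Robust CRT recovers the quotients, called folding integers, from remainders with bounded errors. A closed-form decoder is known for moduli with a common factor [2], and a sufficient condition with a separate error bound for each remainder was given in [3].

Larger errors can be tolerated if the range of the unknown integer is shortened. Under a uniform error bound, this tradeoff was characterized for two moduli in [4] and for general moduli in [5], where random moduli were also studied. Pairs of moduli with a prescribed number of tradeoff levels were designed in [6].

Guo and Xia [1] recently characterized the tradeoff for a vector $\boldsymbol\tau$ of error bounds. Their test compares all pairs of folding integer vectors in the range, and it yields a finite set of boundary vectors that describes every tolerable $\boldsymbol\tau$. The size of this set was not estimated. For $L$ moduli of size at most $B$, the incomparability of its elements gives only the bound $B^{L-1}$. Their decoder takes $\boldsymbol\tau$ as an input, whereas in the uniform case one decoder handles every tolerable bound.

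This leaves two questions. How large must the exact description be? How much must a decoder know about $\boldsymbol\tau$?

Call $\boldsymbol\tau$ *small* if all its components are below a quarter of the smallest modulus. For $L\ge3$ and $B\ge L^A$, with $A$ an absolute constant, we obtain the following maxima over all moduli and range lengths.

| Quantity | Maximum |
|---|---|
| Boundary vectors | $2^{\pm O(L)}\,B\min\{L,\log B\}^L$ |
| Differences of folding integer vectors that must be tested | $2^{\pm O(L)}(\log B)^{L-2}$ |
| Values of the dynamic range over small $\boldsymbol\tau$ | $2^{\pm O(L)}(\log B)^{L-1}$ |
| Bits about a small tolerable $\boldsymbol\tau$ needed for decoding | $\Theta(L\min\{\log B,\ L+\log\log B\})$ |

Thus, for fixed $L$, the boundary set is at most linear in $B$, and polylogarithmically many differences generate it. The lower bound in the last row holds for decoders of unlimited computing power.

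The closest counting results concern relative minima of lattices. An $s$-dimensional integer lattice of determinant $N\ge2$ has $O_s(\log^{s-1}N)$ relative minima, and this order is attained [7]–[9]. We borrow the idea of counting by dyadic scales from that subject, but its theorems do not apply directly, for three reasons. Differences that change no folding integer must be ignored here. Remainder errors do not wrap around. Our lower bounds may use only lattices that come from $L$ moduli. Our explicit construction writes linear constraints as simultaneous Diophantine inequalities, an idea used by Lagarias [10].

Section II fixes the model. Section III proves the upper bounds. Sections IV and V prove the lower bounds, with prime moduli and explicit moduli, respectively. Section VI treats special cases and connections, and Section VII concludes.

*Notation:* $\log$ has base 2. Implied constants are absolute unless $L$ is said to be fixed. The order $\preceq$, absolute value $|\cdot|$, maximum $\vee$ and minimum $\wedge$ of vectors are componentwise. The distance from $x$ to the nearest multiple of $m$ is $\langle x\rangle_m$, and $\langle x\rangle=\langle x\rangle_1$.

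## II. Problem Setup

We use the model of [1]. Let $L,B\ge2$, and let $m_1,\dots,m_L\le B$ be positive integers with minimum $m_{\min}$ and least common multiple $M$. An integer $N\ge0$ has folding integer vector $\mathbf n(N)$ and remainder vector $\mathbf r(N)$, where
$$n_i(N)=\lfloor N/m_i\rfloor,\qquad r_i(N)=N-n_i(N)m_i .$$
An *observation* of $N$ under $\boldsymbol\tau\in\mathbb Z_{\ge0}^L$ is an integer vector $\widetilde{\mathbf r}$ with $0\le\widetilde r_i<m_i$ and $|\widetilde{\mathbf r}-\mathbf r(N)|\preceq\boldsymbol\tau$.

Fix a range length $1\le D\le M$. A *decoder* is any map from observations to folding integer vectors. It *serves* $\boldsymbol\tau$ if it returns $\mathbf n(N)$ on every observation under $\boldsymbol\tau$ of every $N<D$. A vector is *tolerable* if some decoder serves it. The *dynamic range* $D(\boldsymbol\tau)$ is the largest $D$ at which $\boldsymbol\tau$ is tolerable. The set $\Lambda_D^{\min}$ of *boundary vectors* consists of the minimal non-tolerable vectors [1, Th. 4].

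A *difference* is a pair $(s,\mathbf k)$ of the form
$$s=N-N',\qquad \mathbf k=\mathbf n(N)-\mathbf n(N')\ne\mathbf 0,\qquad 0\le N'<N<D .$$
We call $\mathbf k$ its *folding difference*. Throughout, we write $c_i=k_im_i$ and $e_i=s-c_i$, so that $\mathbf e=\mathbf r(N)-\mathbf r(N')$. Every difference satisfies
$$0\le c_i\le N<D,\qquad |e_i|<m_i,\qquad \mathbf e\ne\mathbf 0 .\tag{1}$$
Two vectors $\boldsymbol\tau,\boldsymbol\tau'$ *conflict* if some difference has $|\mathbf e|\preceq\boldsymbol\tau+\boldsymbol\tau'$.

**Lemma 1.** *One decoder can serve all vectors of a set if and only if no two of them, equal or distinct, conflict.*

*Proof.* Suppose that $|e_i|\le\tau_i+\tau_i'$ for all $i$. Then some integer between $r_i(N)$ and $r_i(N')$ is within $\tau_i$ of the first and within $\tau_i'$ of the second. These integers form an observation that requires two different outputs. Conversely, an observation that requires two different outputs gives a conflict by the triangle inequality. ∎

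In particular, as in [1], $\boldsymbol\tau$ is non-tolerable exactly when some difference has $|\mathbf e|\preceq2\boldsymbol\tau$. We then say that the difference *refutes* $\boldsymbol\tau$. It follows that
$$D(\boldsymbol\tau)=\min\{N:\ \mathbf n(N)\ne\mathbf n(N')\text{ and }|\mathbf r(N)-\mathbf r(N')|\preceq2\boldsymbol\tau\text{ for some }0\le N'<N\},\tag{2}$$
where the pair $(N,N')=(M,0)$ always qualifies.

**Definition 1.** A vector $\boldsymbol\tau$ is *small* if $4\tau_i<m_{\min}$ for all $i$. We define three counts.

- $\kappa(D)$ is the least size of a set $\mathcal K$ such that every non-tolerable vector, small or not, is refuted by a difference with $\mathbf k\in\mathcal K$.
- $\nu$ is the number of values of $D(\boldsymbol\tau)$ over small $\boldsymbol\tau$.
- $\chi(D)$ is the least number of decoders that together serve all small tolerable vectors.

**Remark 1.** The test of [1, Th. 1] can be restricted to pairs of folding integer vectors whose difference lies in $\mathcal K$. A party who knows $\boldsymbol\tau$, but not the observation, must send the receiver $\lceil\log\chi(D)\rceil$ bits to guarantee correct decoding. By Lemma 1, $\chi(D)$ is a chromatic number, as in Witsenhausen's zero-error problem [11]. Smallness is the usual regime of robust CRT: a uniform bound must be small to give a dynamic range above $m_{\min}$ [1, Cor. 2].

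For small vectors, each folding difference gives a closed-form test. Call a nonzero $\mathbf k\in\mathbb Z_{\ge0}^L$ *compatible* with $\boldsymbol\tau$ if
$$|c_i-c_j|\le2\tau_i+2\tau_j\qquad\text{for all } i\ne j .$$
The next lemma adapts an argument from [5, Th. 2].

**Lemma 2.** *If $\boldsymbol\tau$ is small, then $D(\boldsymbol\tau)$ is the minimum of $\max_ic_i$ over all compatible $\mathbf k$. The minimizer is $\mathbf k=\mathbf n(D(\boldsymbol\tau))$.*

*Proof.* A pair in (2) gives a compatible $\mathbf k$ with $\max_ic_i\le N$.

Conversely, let $\mathbf k$ be compatible. Put $N=\max_ic_i$, $s=\max_i(c_i-2\tau_i)$ and $N'=N-s$. Compatibility gives $|s-c_i|\le2\tau_i$ and $0\le N-c_i<m_{\min}$ for all $i$. Also $0\le N'\le2\max_i\tau_i<m_{\min}\le N$. Hence $\mathbf n(N)=\mathbf k$, $\mathbf n(N')=\mathbf 0$ and $r_i(N)-r_i(N')=s-c_i$. So $(N,N')$ qualifies in (2). ∎

**Example 1.** Let $(m_1,m_2,m_3)=(20,17,23)$ and $D=24$. For small vectors only $\mathbf k=(1,1,1)$ needs testing, and Lemma 2 shows that $(0,1,2)$ and $(0,2,1)$ are tolerable. The observation $(3,4,1)$ comes from $N=3$ under the first vector and from $N=23$ under the second. Hence no decoder serves both.

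## III. Upper Bounds for Arbitrary Moduli

We first show that only $2^{O(L)}$ folding differences matter at any one scale. We then count the scales.

### A. Folding Differences at One Scale

**Lemma 3.** *Fix an index $p$ and reals $0\le w_i<m_i/2$ for $i\ne p$. Suppose that no difference has $e_p=0$ and $|e_i|\le w_i$ for all $i\neq p$. Then at most $16^L$ vectors $\mathbf k\in\mathbb Z^L$ satisfy*
$$0\le c_p\le D,\qquad |c_i-c_p|\le8w_i\quad(i\ne p).\tag{3}$$

*Proof.* Cut $[0,D]$ into 3 equal intervals and each $[-8w_i,8w_i]$ into 16 equal intervals. Suppose that two solutions of (3) lie in the same box. Subtracting them in a suitable order gives a vector $\mathbf k\ne\mathbf 0$ for which $s=c_p$ satisfies
$$0\le s\le D/3,\qquad e_p=0,\qquad |e_i|\le w_i<m_i/2\quad(i\neq p).$$
Here $s>0$, since $s=0$ would force $\mathbf k=\mathbf 0$.

Consider $N=2s<D$ and $N'=s$. If $e_i\ge0$, their remainders modulo $m_i$ are $2e_i$ and $e_i$. If $e_i<0$, they are $m_i+2e_i$ and $m_i+e_i$. Thus $\mathbf r(N)-\mathbf r(N')=\mathbf e$, so $(s,\mathbf k)$ is a difference of the excluded kind. ∎

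### B. Counting the Scales

Let $J=\lceil\log B\rceil$. The *level* of an integer $0\le x<B$ is the least integer $a\ge0$ with $x<2^a$. The *type* of $\mathbf x\in\{0,\dots,B-1\}^L$ consists of the first index $p$ at which $\mathbf x$ is smallest, together with the levels of the other $L-1$ components. Two types are in the same *chain* if they share $p$ and their level vectors differ by a multiple of $\mathbf 1$.

There are at most $L(J+1)^{L-1}$ types. Each chain contains a level vector with a zero component, so there are at most $L^2(J+1)^{L-2}$ chains. In any set of vectors from one chain, a member $\mathbf x^*$ with the highest levels, called a *top* member, satisfies
$$x_p\le x_i\le2x_i^*\qquad(i\ne p)\tag{4}$$
for every member $\mathbf x$.

**Theorem 1 (Upper bounds).** *For any $L\ge2$ moduli at most $B$ and any $1\le D\le M$,*
$$|\Lambda_D^{\min}|\le2^{O(L)}B\min\{L,\log B\}^L,\qquad \kappa(D)\le2^{O(L)}(\log B)^{L-2},$$
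$$\nu\le2^{O(L)}(\log B)^{L-1},\qquad \chi(D)\le\min\{B^L,\ 2^{O(L^2)}(\log B)^{L-2}\}.$$

*Proof.* *Folding differences.* Call a difference *minimal* if $|\mathbf e|$ is minimal under $\preceq$ among all differences. Every non-tolerable vector is refuted by a minimal difference.

Consider the minimal differences with $|\mathbf e|$ in one chain, and let $|\mathbf e^*|$ be a top member. By (1) and minimality, Lemma 3 applies with $w_i=|e_i^*|/2$. By (4), every member satisfies
$$|c_i-c_p|=|e_i-e_p|\le4|e_i^*|=8w_i .$$
So the chain involves at most $16^L$ vectors $\mathbf k$, and $\kappa(D)\le16^LL^2(J+1)^{L-2}$.

*Boundary vectors.* Each boundary vector equals $\lceil|\mathbf e|/2\rceil$ for some minimal difference, and a difference is determined by $\mathbf k$ and $e_p$. At most $L(j+1)^{L}$ types have least level $J-j$. Each such type allows at most $16^L$ choices of $\mathbf k$ and at most $2^{J-j+1}\le4B2^{-j}$ choices of $e_p$. Hence
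$$|\Lambda_D^{\min}|\le4BL\,16^L\sum_{j=0}^J2^{-j}(j+1)^L .$$
The sum is at most $2(J+1)^L$. It is also at most $L!\sum_{j\ge0}2^{-j}\binom{j+L}{L}=2^{L+1}L!$.

*Values of the dynamic range.* Among the small vectors of one type, choose $\boldsymbol\tau^*$ with the largest dynamic range. Apply Lemma 3 at range length $D(\boldsymbol\tau^*)$ with $w_i=\tau_i^*$. For each $\boldsymbol\tau$ of this type, the minimizer in Lemma 2 has $|c_i-c_p|\le4\tau_i\le8\tau_i^*$, so it satisfies (3). The minimizer determines $D(\boldsymbol\tau)$. Hence $\nu\le16^LL(J+1)^{L-1}$.

*Decoders.* There are at most $B^L$ small vectors, which gives the first bound. For the second, consider the small tolerable vectors of one chain, with top member $\boldsymbol\tau^*$. Apply Lemma 3 with $w_i=\tau_i^*$. For each solution $\mathbf k$ of (3) and each $i<j$, take the hyperplane
$$2x_i+2x_j=|c_i-c_j|-\tfrac12 .$$
These hyperplanes contain no integer point. They cut $\mathbb R^L$ into at most $(L^216^L+1)^L=2^{O(L^2)}$ cells.

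Suppose that two members $\boldsymbol\tau,\boldsymbol\tau'$ in one cell conflict through $(s,\mathbf k)$. Then
$$|c_i-c_j|=|e_i-e_j|\le\tau_i+\tau_j+\tau_i'+\tau_j'\qquad\text{for all } i\ne j.\tag{5}$$
By (4) and (5), $\mathbf k$ satisfies (3). Since $\max_ic_i<D\le D(\boldsymbol\tau)$, Lemma 2 gives a pair $i\ne j$ with $2\tau_i+2\tau_j<|c_i-c_j|$. The same inequality holds for $\boldsymbol\tau'$, which lies in the same cell. Averaging the two contradicts (5). By Lemma 1, one decoder for each chain and cell suffices. ∎

## IV. Lower Bounds for Prime Moduli

In this section $B\ge L^A$, where $A$ is a sufficiently large absolute constant. Let $\mathcal P$ be the set of primes in $(B/2,B]$. By the prime number theorem, $|\mathcal P|\ge B/(3\ln B)$. The moduli are drawn independently and uniformly from $\mathcal P$.

### A. Dynamic Range of Random Primes

Let $\rho_h(x)$ be the fraction of $p\in\mathcal P$ with $\langle x\rangle_p\le h$. Counting divisors bounds $\rho_h(x)$ only with an extra factor $L\log B$, which we must remove on average. We use a standard moment argument for limited independence (cf. [12]). We also use the Brun–Titchmarsh inequality [13]: for $x>0$ and $y>1$, the interval $(x,x+y]$ contains at most $2y/\ln y$ primes.

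**Lemma 4.** *Let $L^{100L}\le X\le B^L$. For every integer $h$ with $B^{7/8}\le h\le B/8$,*
$$\sum_{B/4\le x\le X}\rho_h(x)^L\le X(240h/B)^L.\tag{6}$$
*Consequently, if $B^{7/8}\le\tau_1\le\tau_i\le B/24$ for all $i$, then*
$$\Pr[D(\boldsymbol\tau)\le X]\le720^L\,\frac XB\prod_{i=2}^L\frac{\tau_i}B.\tag{7}$$

*Proof.* First let $X\le B^{3/2}$. If $|x-kp|\le h$, then $x/(2B)\le k\le3x/B$. For each such $k$, the prime $p$ lies in an interval shorter than $y=5hB/x\ge B^{3/8}$. So the number of such primes is at most
$$\frac{3x}B\cdot\frac{2y}{\ln y}\le\frac{80h}{\ln B}.$$
Hence $\rho_h(x)\le240h/B$, and (6) follows.

Now let $X>B^{3/2}$. Put $Y=\max\{X,B^2\}$, and let $j$ be the largest even integer with $B^j\le Y$. Then $2\le j\le L$. The function
$$W(x)=\frac1{2Y}\left(\frac{\sin(\pi x/2Y)}{\pi x/2Y}\right)^2$$
has Fourier transform $\max\{0,1-2Y|\xi|\}$. By Poisson summation, $W$ is a probability distribution on $\mathbb Z$ that is exactly uniform modulo every positive integer up to $2Y$. Also $W(x)\ge1/(5Y)$ for $|x|\le Y$.

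Under $W$, the indicators $I_p$ of the events $\langle x\rangle_p\le h$, for $p\in\mathcal P$, are therefore $j$-wise independent. The mean $\mu$ of their sum satisfies
$$L^2B^{3/4}\le2h|\mathcal P|/B\le\mu\le6h|\mathcal P|/B .$$
Expand the $j$-th central moment of the sum, and group the terms by which primes coincide. There are at most $j^j$ patterns. A pattern with an unrepeated prime contributes zero. Any other pattern contributes at most $\mu^{j/2}$, because $\mathbb E|I_p-\mathbb EI_p|^a\le\mathbb EI_p$ for $a\ge2$. Thus the sum exceeds $2\mu$ with probability at most $(j^2/\mu)^{j/2}\le B^{-3j/8}$.

It follows that $\rho_h(x)\le12h/B$ for all but $5YB^{-3j/8}$ integers $x\in[0,X]$. This number equals $5B^{5/4}$ if $X<B^2$. Otherwise it is at most $5X^{13/16}$, since $X<B^{2j}$. In both cases it is at most $5X^{5/6}$.

For an exceptional $x\ge B/4$, each integer in $[x-h,x+h]\subseteq[1,2B^L]$ has at most $2L$ divisors in $\mathcal P$. Hence $\rho_h(x)\le18(L\ln B)h/B$. With $z=X^{1/L}\ge L^{100}$, we have $L\ln B\le L^2\ln z\le z^{1/6}$. The sum in (6) is therefore at most $X(12^L+5\cdot18^L)(h/B)^L$, which proves (6).

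Finally, suppose that $D(\boldsymbol\tau)\le X$. The proof of Lemma 2 gives an integer $s\in[5B/12,X]$ with $\langle s\rangle_{m_i}\le2\tau_i$ for all $i$. The $\tau_1$ integers $x\in(s-\tau_1,s]$ then lie in $[B/4,X]$ and satisfy $\langle x\rangle_{m_i}\le3\tau_i$ for all $i$. By Markov's inequality and independence,
$$\Pr[D(\boldsymbol\tau)\le X]\le\frac1{\tau_1}\sum_{B/4\le x\le X}\ \prod_{i=1}^L\rho_{3\tau_i}(x).$$
Hölder's inequality and (6) give (7). ∎

### B. Boundary Vectors near a Non-Tolerable Vector

The following lemma holds for arbitrary moduli. It supplies the factor $B$ in the count of boundary vectors.

**Lemma 5.** *Let $t$ be a positive integer. Suppose that $\boldsymbol\tau$ is not tolerable, $t\mathbf 1$ is tolerable, and $\boldsymbol\tau+t\mathbf 1$ is small. Then at least $t/L$ boundary vectors lie below $\boldsymbol\tau+t\mathbf 1$.*

*Proof.* Start from a boundary vector below $\boldsymbol\tau$. A *$j$-step* lowers a positive $j$-th component by 1, raises all other components by 1, and then passes to a boundary vector below the result.

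The lowering and raising decrease no sum of two different components. By Lemma 2, the result is therefore non-tolerable as long as it is small. During the first $t$ steps all vectors stay below $\boldsymbol\tau+t\mathbf 1$, so these steps are well defined.

For $j=1,\dots,L$ in turn, make $j$-steps until the $j$-th component is zero, and stop once $t$ steps have been made in total. If the process ended sooner, every component would have been zero at some time. The last boundary vector would then lie below $t\mathbf 1$, which is impossible. Hence, for some $j$, at least $t/L$ of the steps are $j$-steps. The boundary vectors they produce have strictly decreasing $j$-th components. ∎

### C. Matching Lower Bounds

**Theorem 2 (Lower bounds for most primes).** *There is an absolute constant $A$ such that, for $L\ge2$ and $B\ge L^A$, at least 99% of the tuples in $\mathcal P^L$ satisfy all of*
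$$\max_D|\Lambda_D^{\min}|\ge2^{-O(L)}B\min\{L,\log B\}^L,\qquad \max_D\kappa(D)\ge2^{-O(L)}(\log B)^{L-2},$$
$$\nu\ge2^{-O(L)}(\log B)^{L-1},\qquad \max_D\chi(D)\ge2^{-O(L)}(\log B)^{L-2}.$$

*Proof.* *A grid of error bounds.* Fix an integer $q$ with $100\log L\le q\le\frac1{64}\log B$. Let $T$ be the largest power of 4 not exceeding $B$. Put
$$t=4^{-3q}T\ge B^{7/8},\qquad d=100(L-1),\qquad X_H=4^{H+L-1}B .$$
Let $\mathcal C=\{q+1,\dots,2q\}^{L-1}$ and $\mathcal C^+=\{q+1,\dots,3q\}^{L-1}$. For $\mathbf a=(a_2,\dots,a_L)\in\mathcal C^+$, write $\sigma(\mathbf a)=\sum_ia_i$, and define the small vectors
$$\boldsymbol\tau^{\mathbf a}=(0,4^{-a_2}T,\dots,4^{-a_L}T),\qquad \widehat{\boldsymbol\tau}^{\mathbf a}=\boldsymbol\tau^{\mathbf a}+t\mathbf 1 .$$

For $i\ge2$, cut $[0,m_i)$ into $4^{a_i+1}$ equal intervals, each shorter than $\tau_i^{\mathbf a}$. Among the integers $um_1$ with $0\le u\le4^{\sigma(\mathbf a)+L-1}$, two have their remainders in the same intervals. So, for any moduli, there are $0\le N'<N\le X_{\sigma(\mathbf a)}$ with
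$$\mathbf n(N)\ne\mathbf n(N'),\qquad|\mathbf r(N)-\mathbf r(N')|\preceq\boldsymbol\tau^{\mathbf a}.\tag{8}$$
In particular, $D(\boldsymbol\tau^{\mathbf a})\le X_{\sigma(\mathbf a)}$.

*Good grid points.* Call $\mathbf a\in\mathcal C$ *good* if
$$D(\widehat{\boldsymbol\tau}^{\mathbf b})>X_{\sigma(\mathbf a)}\quad\text{for all }\mathbf b\in\mathcal C^+\text{ with }\mathbf b\succeq\mathbf a\text{ and }\sigma(\mathbf b)\ge\sigma(\mathbf a)+d.\tag{9}$$
By monotonicity, it suffices to check the at most $2^{d+L-1}$ vectors $\mathbf b$ with $\sigma(\mathbf b)=\sigma(\mathbf a)+d$. Lemma 4 applies, because
$$L^{100L}\le4^{q(L-1)}\le X_{\sigma(\mathbf a)}\le4^{(2q+1)(L-1)}B\le B^L .$$
Since $\widehat\tau_i^{\mathbf b}\le2\cdot4^{-b_i}B$ for $i\ge2$, each such $\mathbf b$ fails with probability at most $720^L8^{L-1}4^{-d}$. Thus $\mathbf a$ fails to be good with probability at most $720^L16^{L-1}2^{-d}<1/400$. With probability at least $0.995$, at least half of $\mathcal C$ is good. Fix such moduli.

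An $\ell_1$-ball of radius $2d$ in $\mathbb Z^{L-1}$ has at most $2^{2d+2L}$ points. Greedy selection therefore gives a set $\mathcal G$ of good points at mutual $\ell_1$-distance at least $2d$, with $|\mathcal G|\ge2^{-O(L)}q^{L-1}$. Since $\sigma$ takes at most $Lq$ values on $\mathcal C$, it has a constant value $H$ on a subset $\mathcal G'\subseteq\mathcal G$ with $|\mathcal G'|\ge2^{-O(L)}q^{L-2}$.

*Values of the dynamic range.* Suppose that $D(\boldsymbol\tau^{\mathbf a})=D(\boldsymbol\tau^{\mathbf a'})=N$ for distinct $\mathbf a,\mathbf a'\in\mathcal G$. Put $\mathbf b=\mathbf a\vee\mathbf a'$. Since $2\sigma(\mathbf b)-\sigma(\mathbf a)-\sigma(\mathbf a')\ge2d$, we may assume that $\sigma(\mathbf b)\ge\sigma(\mathbf a)+d$.

By Lemma 2, $\mathbf k=\mathbf n(N)$ is compatible with both vectors, so $|c_i-c_1|\le2\tau_i^{\mathbf b}$ for all $i$. It is then compatible with $\widehat{\boldsymbol\tau}^{\mathbf b}$, and $D(\widehat{\boldsymbol\tau}^{\mathbf b})\le N\le X_{\sigma(\mathbf a)}$. This contradicts (9). Hence $\nu\ge|\mathcal G|$.

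*Choice of range.* Put $D=X_H+1$, and write $\mathbf a^+=\mathbf a+100\cdot\mathbf 1$. For $\mathbf a\in\mathcal G'$, (9) gives $D\le D(\widehat{\boldsymbol\tau}^{\mathbf a^+})\le M$. At this range length, (8) and (9) show the following for all $\mathbf a\in\mathcal G'$:

1. $\boldsymbol\tau^{\mathbf a}$ is not tolerable.
2. $\boldsymbol\tau^{\mathbf a^+}$ and $t\mathbf 1$ are tolerable.
3. $\widehat{\boldsymbol\tau}^{\mathbf a}\wedge\widehat{\boldsymbol\tau}^{\mathbf a'}=\widehat{\boldsymbol\tau}^{\mathbf a\vee\mathbf a'}$ is tolerable for every other $\mathbf a'\in\mathcal G'$.

*Folding differences.* A difference that refutes $\boldsymbol\tau^{\mathbf a}$ has $s=c_1$, so it is determined by $\mathbf k$. By item 3, it cannot also refute $\boldsymbol\tau^{\mathbf a'}$. Hence $\kappa(D)\ge|\mathcal G'|$.

*Decoders.* For distinct $\mathbf a,\mathbf a'\in\mathcal G'$, the point $\mathbf b=(\mathbf a\wedge\mathbf a')^+$ satisfies
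$$\sigma(\mathbf b)\le H,\qquad \boldsymbol\tau^{\mathbf b}\preceq\boldsymbol\tau^{\mathbf a^+}+\boldsymbol\tau^{(\mathbf a')^+}.$$
By (8), the small tolerable vectors $\boldsymbol\tau^{\mathbf a^+}$ conflict pairwise. Hence $\chi(D)\ge|\mathcal G'|$.

*Boundary vectors.* Lemma 5 gives at least $t/L$ boundary vectors below each $\widehat{\boldsymbol\tau}^{\mathbf a}$ with $\mathbf a\in\mathcal G'$. By item 3, these families are disjoint. Hence
$$|\Lambda_D^{\min}|\ge2^{-O(L)}4^{-3q}q^{L-2}B .$$

Take $q_0=\lfloor\frac1{64}\log B\rfloor$. Use $q=q_0$ for $\nu$, $\kappa$ and $\chi$, and $q=\min\{100L,q_0\}$ for the boundary vectors. Both choices succeed together with probability at least $0.99$. ∎

## V. Explicit Moduli That Require Many Decoders

The bounds on $\chi$ in Theorems 1 and 2 differ by a factor $2^{O(L^2)}$. We now show that a factor of this size must appear in the upper bound.

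### A. From Diophantine Inequalities to Moduli

Let $Q$ be a positive even integer, let $1\le U\le Q$ be an integer, and let $\alpha_3,\dots,\alpha_L\in[-1,1]$ be multiples of $1/Q$. A *solution* of $\boldsymbol\delta=(\delta_3,\dots,\delta_L)$ is an integer $u\in[1,U]$ with
$$\langle u\alpha_i\rangle\le\delta_i\qquad(3\le i\le L).$$
We call each such inequality a *channel*. A *threshold vector* is a $\boldsymbol\delta$ whose components are multiples of $1/Q$ in $[0,1/2)$. With $R=8Q^2$, define
$$m_1=RQ,\qquad m_2=(R-1)Q,\qquad m_i=(R-\alpha_i)Q\quad(i\ge3).$$
These moduli lie in $[(R-1)Q,\,9Q^3]$. Put $M_0=\operatorname{lcm}(m_1,m_2)=(R-1)m_1$ and $D=(U+1)M_0$. For a threshold vector $\boldsymbol\delta$, define $\boldsymbol\tau(\boldsymbol\delta)$ by
$$\tau_1=\tau_2=0,\qquad \tau_i=R(2Q\delta_i+1)/4\quad(i\ge3).$$
This integer vector is small, since $4\tau_i\le R(Q-1)<(R-1)Q$.

**Lemma 6.** *If a threshold vector $\boldsymbol\delta$ has no solution, then $D\le M$ and $\boldsymbol\tau(\boldsymbol\delta)$ is tolerable. If $D\le M$ and the average of two threshold vectors $\boldsymbol\delta,\boldsymbol\delta'$ has a solution, then $\boldsymbol\tau(\boldsymbol\delta)$ and $\boldsymbol\tau(\boldsymbol\delta')$ conflict.*

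*Proof.* Fix $i\ge3$ and $1\le u\le U$. Put $a=Q\alpha_i$, and write $ua=kQ+\rho$ with $|\rho|\le Q/2$ and $|k|\le Q$. Since $RQ\equiv a\pmod{m_i}$,
$$uM_0\equiv u(R-1)a\equiv\rho R+(k-u)a\pmod{m_i}.$$
Here $|(k-u)a|\le2Q^2$, and $\langle\rho R\rangle_{m_i}$ is within $Q$ of $R|\rho|$. Therefore
$$\bigl|\langle uM_0\rangle_{m_i}-RQ\langle u\alpha_i\rangle\bigr|\le2Q^2+Q<R/2.\tag{10}$$

A pair in (2) for $\boldsymbol\tau(\boldsymbol\delta)$ with $N<D$ has $N-N'=uM_0$ for some $1\le u\le U$. It also has $\langle uM_0\rangle_{m_i}\le R(Q\delta_i+\frac12)$. By (10), the integer $Q\langle u\alpha_i\rangle$ is less than $Q\delta_i+1$, so $u$ is a solution of $\boldsymbol\delta$. If there is no solution, then $D\le D(\boldsymbol\tau(\boldsymbol\delta))\le M$.

Now let $u$ be a solution of the average, and let $e_i$ be a residue of $uM_0$ modulo $m_i$ of least absolute value. By (10), $|\mathbf e|\preceq\boldsymbol\tau(\boldsymbol\delta)+\boldsymbol\tau(\boldsymbol\delta')$. Take $N'=\max_i|e_i|<m_{\min}/2$ and $N=N'+uM_0<D$. Then $\mathbf r(N)-\mathbf r(N')=\mathbf e$ and $\mathbf n(N)\ne\mathbf n(N')$, so the two vectors conflict. ∎

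Channels can impose linear constraints on decimal digits. Let $U=2\cdot10^\ell$, and write $u\in[1,U]$ uniquely as $u=\sum_{l=0}^\ell v_l10^l$ with digits $-4\le v_l\le5$. A *digit constraint* is an inequality $|\sum_lf_lv_l|\le h$ with integer data satisfying $\sum_l|f_l|\le4$ and $0\le h\le4$. Its channel has
$$\alpha=\sum_lf_l10^{-l-1},\qquad\delta=(2h+1)/20 .$$

**Lemma 7.** *Suppose that a system of digit constraints includes $|v_l|\le1$ for every $l$. Then $u$ satisfies all the corresponding channels if and only if its digits satisfy the system.*

*Proof.* If the digits below position $l$ lie in $\{-1,0,1\}$, then $u10^{-l-1}\equiv(v_l+\theta_l)/10\pmod1$ with $|\theta_l|<1/9$. By induction on $l$, the channels of the constraints $|v_l|\le1$ all hold exactly when these constraints all hold.

In that case, every other channel has $u\alpha\equiv(\sum_lf_lv_l+\theta)/10\pmod1$ with $|\theta|<4/9$. The numerator has absolute value below 5. So $\langle u\alpha\rangle\le\delta$ exactly when $|\sum_lf_lv_l|\le h$. ∎

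### B. The Construction

The construction rests on one observation. A vector in $\{\pm1\}^q$ has no zero component, but the midpoint of two distinct such vectors has one. We store one sign vector in each of $2^p$ pairs of channels. A solution will have to select a pair and match its vector using digits that include a zero.

**Theorem 3 (Explicit lower bound).** *For $L\ge160$ and $B\ge L^{100}$, there are explicit moduli $m_1,\dots,m_L\le B$ and a range length $D$ with*
$$\log\chi(D)\ge L\min\{L,\log B\}/1280 .$$

*Proof.* Put
$$p=\lfloor\log L\rfloor-2,\qquad q=\lfloor\min\{L,\log B\}/80\rfloor,\qquad g=p+3q+1,\qquad \ell=g+q+p+1,$$
and let $U=2\cdot10^\ell$. Name the digits of $u$ as follows, from the lowest position upward.

| Number of digits | Names |
|---|---|
| $p$ | selector digits |
| $3q+1$ | $x_l',x_l''$ for $0\le l<q$, and $y_0,\dots,y_q$ |
| $q$ | $x_0,\dots,x_{q-1}$, with $x_l$ at position $g+l$ |
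| $p+1$ | padding digits |
| $1$ | $z$, at position $\ell$ |

*Digit channels.* Using Lemma 7, require $|v_l|\le1$ for all $l$, and $|2v_l-z|\le1$ for $l<g$. Require the padding digits to vanish. Finally, require
$$x_l=x_l'-x_l'',\qquad|x_l\pm(y_{l+1}-y_l)|\le1\quad(0\le l<q),\qquad y_0=0,\qquad y_q=z .$$

If $z=0$, these constraints give $u=0$. If $z=-1$, they give $u<0$. So $z=1$, and the lowest $g$ digits are 0 or 1. The sequence $y_l$ changes at some index, and there $x_l=0$. Conversely, any choice of selector bits and any $\mathbf x\in\{-1,0,1\}^q$ with a zero component extend to digits satisfying all the constraints.

Let $\mathcal S$ be the set of the $2^p$ integers with $p$ decimal digits in $\{0,1\}$. Put $\xi(\mathbf x)=\sum_lx_l10^l$ and $\beta=10^{-p-q-1}$. An integer $u$ that satisfies the digit channels has selector value $w=u\bmod10^p\in\mathcal S$, and
$$u=10^\ell(1+\beta\zeta),\qquad0\le\zeta-\xi(\mathbf x)<1/9,\qquad\beta|\zeta|\le10^{-p-1}.$$

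*Storage channels.* For each $j\in\mathcal S$, put
$$\psi_j^+=\tfrac12-(j+\tfrac14)10^{-p}\in(0,1),\qquad\psi_j^-=\psi_j^+-1\in(-1,0).$$
Add two channels with $\alpha_j^\pm=10^{-p}+\psi_j^\pm10^{-\ell}$. Then
$$u\alpha_j^\pm\equiv\tfrac12+(w-j-\tfrac14)10^{-p}+\psi_j^\pm\beta\zeta\pmod1 .$$
Since $|w-j|<10^p/9$, it follows that
$$\begin{aligned}\langle u\alpha_j^\pm\rangle&=\tfrac12-\tfrac14\cdot10^{-p}+\psi_j^\pm\beta\zeta&&\text{if }w=j,\\ \langle u\alpha_j^\pm\rangle&\le\tfrac12-0.65\cdot10^{-p}&&\text{if }w\ne j.\end{aligned}\tag{11}$$
For an array $\omega=(\boldsymbol\omega_j)_{j\in\mathcal S}$ with $\boldsymbol\omega_j\in\{-1,0,1\}^q$, give these channels the thresholds
$$\delta_j^\pm=\tfrac12-\tfrac14\cdot10^{-p}+\psi_j^\pm\beta\bigl(\xi(\boldsymbol\omega_j)\pm\tfrac12\bigr).$$
Together with the fixed digit thresholds, they form a vector $\boldsymbol\delta(\omega)$ that is affine in $\omega$.

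Each $\delta_j^\pm$ lies in $[\frac12-0.35\cdot10^{-p},\frac12)$. By (11), the channels with $j\ne w$ always hold. The two channels with $j=w$ both hold exactly when $|\zeta-\xi(\boldsymbol\omega_w)|\le\frac12$, that is, when $\mathbf x=\boldsymbol\omega_w$. Hence
$$\boldsymbol\delta(\omega)\text{ has a solution}\iff\omega\text{ has a zero entry}.\tag{12}$$

*Size of the moduli.* All the numbers $\alpha$ and $\delta$ are multiples of $1/Q$ for $Q=10^{\ell+p+2}$. The construction uses $2^{p+1}+10q+4p+9\le L$ moduli. We add channels with $\alpha=\delta=0$ to reach exactly $L$. The moduli are at most
$$9Q^3<10^{12q}\cdot10^{9p+13}\le B^{1/2}L^{50}\le B .$$

*Counting.* Consider the $2^{q2^p}$ arrays with all entries $\pm1$. By (12) and Lemma 6, their error bound vectors are small and tolerable. The average of two distinct such arrays has a zero entry, so these vectors conflict pairwise. By Lemma 1,
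$$\log\chi(D)\ge q2^p\ge\frac{\min\{L,\log B\}}{160}\cdot\frac L8 .\qquad∎$$

**Corollary 1 (Side information).** *Let $\chi^*$ be the maximum of $\chi(D)$ over all choices of $L$ moduli at most $B$ and all range lengths. There is an absolute constant $A$ such that, for $L\ge3$ and $B\ge L^A$,*
$$\log\chi^*=\Theta\bigl(L\min\{\log B,\ L+\log\log B\}\bigr),\qquad\log\chi^*=(L-2)\log\log B+O(L^2).$$

*Proof.* Theorem 1 gives both upper bounds. Theorem 2 gives $\log\chi^*\ge(L-2)\log\log B-O(L)$. This proves the second formula, and for large $A$ it also gives $\log\chi^*\ge\frac16L\log\log B$.

We also have $\log\chi^*=\Omega(L\min\{L,\log B\})$. For $L\ge160$ this is Theorem 3, and for $L<160$ it follows from the previous bound. Averaging the two lower bounds proves the first formula. ∎

## VI. Special Cases and Connections

### A. Uniform Bounds and Two Moduli

Uniform error bound vectors are totally ordered, so one decoder serves all the tolerable ones. For $L=2$, Lemma 2 shows that tolerability of a small vector depends only on $\tau_1+\tau_2$. By (5), two small tolerable vectors then cannot conflict, so $\chi(D)=1$. For small vectors, the need for side information therefore begins at three moduli, as in Example 1.

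For $L=2$, Theorems 1 and 2 also show that the maximum of $\nu$ is $\Theta(\log B)$. This agrees with the description of the tradeoff levels by the Euclidean algorithm in [4], [6].

### B. Other Descriptions of the Tolerable Vectors

Theorem 2 concerns lists of boundary vectors or folding differences. Under a standard complexity assumption, Section V also limits descriptions of any other form.

**Corollary 2.** *For each $\ell\ge3$, one can construct $O(\ell^3)$ moduli and a range length, all of $O(\ell)$ bits and depending only on $\ell$, such that deciding tolerability for this sequence is coNP-complete. Hence, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the tolerable sets have no polynomial-size descriptions with a polynomial-time membership test.*

*Proof.* A refuting pair $(N,N')$ certifies non-tolerability, so the problem is in coNP.

For hardness, take $U=2\cdot10^\ell$, $Q=10^{\ell+1}$ and $z=v_\ell$. Impose $|v_l|\le1$ for all $l$, and $|2v_l-z|\le1$ for $l<\ell$. As before, solutions have $z=1$ and bits $v_0,\dots,v_{\ell-1}$. For every triple $a<b<c<\ell$, add the channel of $|v_a+v_b+v_c-z|\le h_{abc}$. The moduli do not depend on the numbers $h_{abc}$. The zero threshold vector has no solution, so $D\le M$.

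Exactly-one-in-three satisfiability without negations is NP-complete [14]. Given an instance, set $h_{abc}=0$ on its clauses and $h_{abc}=4$ elsewhere. By Lemmas 6 and 7, the resulting error bound vector is tolerable exactly when the instance is unsatisfiable. ∎

## VII. Conclusion

For $B\ge L^A$, we determined, up to a factor $2^{O(L)}$, the largest size of the boundary set of [1] and the largest number of folding differences needed to generate it. For small error bounds and $L\ge3$, we also determined the worst-case side information needed for decoding, up to a constant factor. For fixed $L$, a decoder needs only $(L-2)\log\log B+O(1)$ bits about $\boldsymbol\tau$. For $L^A\le B\le2^L$, it may need $\Omega(L\log B)$ bits.

The constants were not optimized, so the lower bounds are asymptotic in character. The upper bounds on $|\Lambda_D^{\min}|$ and $\kappa$ cover all error bound vectors, while those on $\nu$ and $\chi$ are proved only for small ones. We leave open whether larger error bounds can require more side information.

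## References

[1] G. Guo and X.-G. Xia, "Exact dynamic range–robustness tradeoff for Chinese remainder theorem under non-uniformly bounded remainder errors," arXiv:2609.22615, 2026.

[2] W. Wang and X.-G. Xia, "A closed-form robust Chinese remainder theorem and its performance analysis," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[3] L. Xiao, X.-G. Xia, and W. Wang, "Multi-stage robust Chinese remainder theorem," arXiv:1303.3251, 2013.

[4] L. Xiao, X.-G. Xia, and H. Huo, "Towards robustness in residue number systems," arXiv:1602.03115, 2016.

[5] H. Xiao, Y. Huang, Y. Ye, and G. Xiao, "Robustness in Chinese remainder theorem," arXiv:1708.04089, 2017.

[6] W. Yan, L. Gan, H. Liu, and S. Hu, "Moduli selection in robust Chinese remainder theorem: Closed-form solutions and layered design," arXiv:2511.22757, 2025.

[7] M. O. Avdeeva, "The lower bound for the number of local minima of integral lattices," *J. Math. Sci.*, vol. 146, no. 2, pp. 5629–5633, 2007.

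[8] M. O. Avdeeva and V. A. Bykovskii, "Upper and lower bounds for the Voronoi–Minkowski constant," *Math. Notes*, vol. 87, no. 4, pp. 457–465, 2010.

[9] A. A. Illarionov and Y. A. Soyka, "On the number of local minima of integer lattices," *Dal'nevost. Mat. Zh.*, vol. 11, no. 2, pp. 149–154, 2011.

[10] J. C. Lagarias, "The computational complexity of simultaneous Diophantine approximation problems," *SIAM J. Comput.*, vol. 14, 1985.

[11] H. S. Witsenhausen, "The zero-error side information problem and chromatic numbers," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[12] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, vol. 8, 1995.

[13] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, vol. 20, 1973.

[14] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. 10th ACM Symp. Theory of Computing*, 1978.
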